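# Balanced Hankel Pencils Are Asymptotically Suboptimal for Generic Scenes: Sharp Sampling Thresholds on Limited Apertures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Born far field of $s$ point scatterers can be completed from random samples by minimizing the nuclear norm of a Hankel matrix indexed by a pencil $(A,B)$. Known guarantees grow with the balance factor $c_{A,B}=N/\min\{|A|,|B|\}$, where $N=|A+B|$, and so favor the most balanced pencil. We show that this choice is asymptotically suboptimal. We consider noiseless data from a generic scene with arbitrary nonzero amplitudes, in the regime $\log N\ll s\le N^{o(1)}$.

For pencils obtained by dilating two convex bodies, we prove a sharp threshold at $\kappa s\log N$ samples, with a variational formula for $\kappa$. For uniformly random scatterers and any aperture, pencils with asymptotically orthogonal Vandermonde factors need $(1+1/(16c_{A,B}^2)-o(1))s\log N$ samples. On a convex aperture, increasingly unbalanced pencils approach the optimal constant $1$. The balanced pencil has $\kappa>1.24$ on a square and $\kappa>1.29$ on a disk. On disconnected planar apertures it can lose an arbitrarily large factor.

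**Keywords.** Point scatterers, limited aperture, low-rank Hankel completion, pencil design, sharp threshold

**MSC codes.** 15A83, 35R30, 60B20, 94A12

## 1. Introduction

In the first Born approximation, the far field of finitely many planar point scatterers is an exponential sum. If two index sets $A,B$ have their sum set inside the receiver aperture, the data fill a low-rank Hankel matrix with rows $A$ and columns $B$. Missing data can then be recovered by nuclear norm minimization. One aperture admits many such pencils, and we ask which of them needs the fewest samples.

Chen and Chi [2] proved that $O(\mu_1c_{A,B}s\log^4N)$ random samples suffice for rectangular pencils, where $\mu_1$ measures Vandermonde conditioning. Li, Lu and You [1, Theorem 4.4] treated arbitrary pencils and obtained $O(\Gamma_{A,B}\mu_1c_{A,B}s\log^2N)$, with a fiber parameter $\Gamma_{A,B}\ge1$. They use this bound to select pencils, and both papers recommend a small balance factor. Recent bounds for Gaussian measurements also grow with the aspect ratio of the Hankel matrix [3].

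Sufficient conditions cannot by themselves rank two pencils. The classical logarithmic lower bounds for Fourier sampling concern special signals or uniform recovery [6, 7], and do not depend on a pencil. The optimal order is now known for unstructured matrix completion [4, 5], and sharp constants are known for $\ell_1$ recovery from Gaussian measurements [8]. The closest shape-dependent results are those of Sen and Virág [9] and Onatski [10], who express the norm of a random Toeplitz matrix through a variational problem. A recovery threshold requires, in addition, an optimization over all dual certificates.

We prove the following for generic scenes with $\log N\ll s\le N^{o(1)}$.

1. On any aperture, with uniformly random scatterers, a pencil with $\mu_1\to1$ needs $(1+1/(16c_{A,B}^2)-o(1))s\log N$ samples. To approach $s\log N$, its balance factor must therefore diverge.
2. Each pencil of fixed convex shape has a sharp threshold $\kappa s\log N$, with $\kappa\le\lim N/\max\{|A|,|B|\}$. In this regime, $\Gamma_{A,B}$ and one logarithm disappear from the bound of [1], and the minimum in $c_{A,B}$ becomes a maximum.
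3. On each convex aperture the infimum of $\kappa$ is $1$, and the balanced pencil does not attain it. In particular, the ranking of the two pencil shapes compared in [1, Example 4.11(iii)] reverses on large grids.
4. On suitable unions of planar windows, a pencil with the smallest possible balance factor needs arbitrarily many times more samples than another pencil with the same sum set.

These statements hold with probability tending to one, whereas the guarantees of [1, 2] are nonasymptotic. The lower bounds concern the nuclear norm program.

**Notation and organization.** We use $|\cdot|$ for cardinality or volume. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its uniform probability measure, and $|\omega|$ is the maximum-norm distance from $\omega$ to $0$. Logarithms are natural, and "whp" means with probability tending to one. Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The appendix contains the proofs.

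## 2. Data model and Hankel completion

### 2.1. Point-scatterer data and pencils

On a Cartesian frequency grid, the Born data are [1, Section 3.1]
$$x_k=\sum_{j=1}^sc_je^{i\omega_j\cdot k},\qquad k\in\mathbb Z^d,\quad c_j\ne0,$$
where $\omega_j\in\mathbb T^d$ is a rescaled scatterer location. The physical case is $d=2$. We allow any fixed $d\ge1$, because higher dimensions produce planar apertures with many windows.

For finite $A,B\subset\mathbb Z^d$, put $S=A+B$, $N=|S|$ and $\mathcal H(h)=(h_{\alpha+\beta})_{\alpha\in A,\beta\in B}$. With $V_A=(e^{i\omega_j\cdot\alpha})_{\alpha,j}$, define
$$\mu_1=\max\left\{\frac{|A|}{\lambda_{\min}(V_A^*V_A)},\frac{|B|}{\lambda_{\min}(V_B^*V_B)}\right\}.$$
The observed set $\Omega$ contains each $k\in S$ independently with probability $p$, and is independent of the scene. Write $m=pN$. The completion program is
$$\min_{h\in\mathbb C^S}\|\mathcal H(h)\|_*\quad\text{subject to}\quad h_k=x_k\quad(k\in\Omega).\tag{2.1}$$
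Completion *succeeds* if $x$ is the unique minimizer, and *fails* if $x$ is not a minimizer.

### 2.2. Convex pencils and generic scenes

Throughout, we assume
$$N\to\infty,\qquad s/\log N\to\infty,\qquad s=N^{o(1)}.\tag{2.2}$$
Fix convex bodies $K,L\subset\mathbb R^d$ with $0$ in their interiors, and put $\Sigma=K+L$. The *convex pencil* of shape $(K,L)$ is
$$A=RK\cap\mathbb Z^d,\qquad B=RL\cap\mathbb Z^d,\qquad R\to\infty.$$
This describes a fixed physical aperture $\Sigma$ on finer and finer grids.

**Assumption 2.1 (Generic scene).** For some fixed $\gamma\in(0,1)$,
$$|\omega_i+\omega_j-\omega_{i'}-\omega_{j'}|\ge R^{\gamma-1}\qquad\text{whenever }\{i,j\}\ne\{i',j'\}.$$

In particular, the $\omega_j$ are $R^{\gamma-1}$-separated. Independent locations with a fixed bounded density violate the assumption with probability $O(s^4R^{d(\gamma-1)})=o(1)$.

## 3. Sampling thresholds and pencil design

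### 3.1. The threshold parameter

Write $\langle f\rangle=|\Sigma|^{-1}\int_\Sigma f$. The normalized fiber multiplicity is
$$\rho(z)=\frac{|\Sigma|\,|K\cap(z-L)|}{|K||L|},\qquad\langle\rho\rangle=1.$$
For smooth $g:\mathbb R^d\to\mathbb C$, let $\|g\|_{K,L}$ be the nuclear norm of the integral operator $L^2(L)\to L^2(K)$ with kernel $g(u+v)$. Here both bodies carry their uniform probability measures.

This norm is unchanged when $g$ is multiplied by $e^{i\vartheta\cdot z}$, $\vartheta\in\mathbb R^d$. Comparison with the Hilbert–Schmidt norm gives
$$\langle\rho|g|^2\rangle\le\|g\|_{K,L}^2,\tag{3.1}$$
with equality for $g(z)=e^{\vartheta\cdot z}$, whose kernel has rank one.

**Definition 3.1.** The number $\kappa(K,L)$ is the infimum of all $\kappa'$ for which some real $\phi\in L^2(\Sigma)$ satisfies, for every smooth $g$,
$$\langle\phi\rangle=1,\qquad|\langle\phi g\rangle|\le\|g\|_{K,L},\qquad\langle\phi^2|g|^2\rangle\le\kappa'\|g\|_{K,L}^2.\tag{3.2}$$

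It suffices to test polynomials. Indeed, a Fourier expansion bounds $\|g\|_{K,L}$ by a multiple of the $C^{d+1}$ norm on a large cube, and polynomials are dense in that norm.

The function $\phi$ is the weight that a dual certificate gives to the samples. The first two conditions in (3.2) constrain the mean of the certificate, and the third controls its fluctuations.

### 3.2. Lower bound and sharp threshold

The first theorem makes no assumption on the shapes of $A$ and $B$.

**Theorem 3.2 (Lower bound).** *Assume (2.2) and one of the following.*

*(a) The sets $S\subset\mathbb Z^d$ are arbitrary, and the $\omega_j$ are independent and uniform on $\mathbb T^d$.*

*(b) The set $S$ is $R\Sigma\cap\mathbb Z^d$ or the sum set of a convex pencil, and Assumption 2.1 holds.*

*Fix $\bar c\in[1,\infty]$ and $0<\tau<1+1/(16\bar c^2)$. There is $\delta>0$ such that, if $m\le\tau s\log N$, then whp completion fails simultaneously for all pencils with*
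$$A+B=S,\qquad c_{A,B}\le\bar c,\qquad\mu_1\le1+\delta.$$
*For $\bar c=\infty$, the conclusion extends to $A+B\subset S$, with observations $\Omega\cap(A+B)$.*

The pencil may thus be chosen after the samples are seen. In case (a), we have $\mathbb E\|V_A^*V_A/|A|-I\|_F^2\le s^2/|A|$. Hence the condition on $\mu_1$ holds whp for any deterministic sequence of pencils with bounded balance factor.

**Theorem 3.3 (Sharp threshold).** *Consider a convex pencil of shape $(K,L)$ under (2.2) and Assumption 2.1, and fix $\tau>0$.*

*(i) If $\tau>\kappa(K,L)$ and $m\ge\tau s\log N$, completion succeeds whp.*

*(ii) If $\tau<\kappa(K,L)$ and $m\le\tau s\log N$, completion fails whp.*

### 3.3. Explicit bounds and pencil design

**Proposition 3.4.** *The threshold parameter has the following properties.*

*(i) $\kappa(K,L)\le|\Sigma|/\max\{|K|,|L|\}$.*

*(ii) If $G(z)=\int e^{\vartheta\cdot z}\,d\nu(\vartheta)$ for a nonzero positive measure $\nu$, and $\langle\rho G\rangle<\infty$, then*
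$$\kappa(K,L)\ge\frac1{\langle\rho G\rangle\langle1/G\rangle}.$$

*(iii) For $\Sigma=[-1,1]^d$ and $0<t\le1/2$,*
$$\kappa(t\Sigma,(1-t)\Sigma)\le\left(\frac{1-t}{(1-2t/3)^2}\right)^d.$$

By the Brunn–Minkowski inequality, the shape $K=L=\Sigma/2$ minimizes the limiting balance factor, with value $2^d$. Theorems 3.2 and 3.3 and Proposition 3.4(i) give the following consequence.

**Corollary 3.5.** *For every convex aperture $\Sigma$,*
$$\inf_{K+L=\Sigma}\kappa(K,L)=\lim_{t\to0}\kappa(t\Sigma,(1-t)\Sigma)=1,\qquad\kappa(\Sigma/2,\Sigma/2)\ge1+4^{-d-2}.$$
*No fixed convex shape attains the infimum.*

By Theorem 3.2(b), nonconvex pencils with $\mu_1\to1$ cannot improve the constant $1$ either.

In the examples we use that $(1-\|z\|_2^2)^{-a}$, $a>0$, has the form required in Proposition 3.4(ii). It is a positive mixture of the functions $e^{r\|z\|_2^2}$, $r>0$, and each of these is a Gaussian mixture of exponentials.

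**Example 3.6.** *(i) Square aperture.* For $\Sigma=[-1,1]^d$ and $K=L=\Sigma/2$, we have $\rho(z)=\prod_i2(1-|z_i|)$. The choice $G=\prod_i(1-z_i^2)^{-1/2}$ gives $\langle\rho G\rangle=(\pi-2)^d$ and $\langle1/G\rangle=(\pi/4)^d$. Therefore
$$1.115^d<\left(\frac4{\pi(\pi-2)}\right)^d\le\kappa(\Sigma/2,\Sigma/2)\le(9/8)^d.\tag{3.3}$$
Example 4.11(iii) of [1] compares planar pencils with side ratios $1:1$ and $1:3$. Its bounds on both $c_{A,B}$ and $\Gamma_{A,B}$ favor the first. For these shapes we obtain:

| Side ratio | Limit of $c_{A,B}$ | Threshold constant |
|---|---|---|
| $1:1$ | $4$ | $1.243<\kappa<1.266$ |
| $1:3$ | $16$ | $1<\kappa\le1.1664$ |

With $1.2\,s\log N$ samples, whp the balanced pencil fails and the unbalanced pencil succeeds on the same data.

*(ii) Conical aperture.* Here $\Sigma$ is the unit disk. For $K=L=\Sigma/2$ and $\|z\|_2=\cos\theta$, we have $\rho=\frac8\pi(\theta-\sin\theta\cos\theta)$. Taking $G=(1-\|z\|_2^2)^{-1}$ gives $\langle1/G\rangle=1/2$ and
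$$\langle\rho G\rangle=\frac{16}\pi\int_0^{\pi/2}(\theta\cot\theta-\cos^2\theta)\,d\theta=8\log2-4.$$
Hence $\kappa\ge1/(4\log2-2)>1.29$.

*(iii) Disconnected planar aperture.* Fix $d\ge3$, let $R$ be a multiple of $2d^2$, and put $S=[-R,R]^d\cap\mathbb Z^d$. The linear map
$$\iota(k)=\Big(k_1+\sum_{i=3}^d(5R)^{i-2}k_i,\ k_2\Big)$$
is injective on $S+S$. The planar aperture $\iota(S)$ consists of $(2R+1)^{d-2}$ separated square windows.

Completion with the pencil $(\iota A,\iota B)$ and planar frequencies $\omega_j$ is the same problem as completion with $(A,B)$ and frequencies $\iota^T\omega_j$. The first two coordinates of $\iota^T\omega_j$ are $\omega_j$, so Assumption 2.1 transfers from the planar scene.

The cube pencils with $t=1/2$ and $t=d^{-2}$ therefore give planar pencils with the same sum set $\iota(S)$. The first has threshold constant at least $1.115^d$. The second has threshold constant at most $(1-d^{-2})^{-d}\le3/2$. Their ratio is unbounded in $d$.

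The first pencil maximizes $\min\{|A'|,|B'|\}$ among *all* planar pencils with $A'+B'\subset\iota(S)$. To see this, fix $\alpha_0\in A'$ and $\beta_0\in B'$. By injectivity on $S+S$, the preimages in $S$ of $A'+\beta_0$ and $\alpha_0+B'$ have their sum set in a translate of $S$. Their widths in each coordinate add up to at most $2R$, so $|A'||B'|\le(R+1)^{2d}$. The first pencil has $|A'|=|B'|=(R+1)^d$.

**Remark 3.7 (Small grids).** The reversal is asymptotic. Let $x_\Omega$ be the data filled with zeros off $\Omega$. Then
$$\mathbb E\|\mathcal H(x_\Omega)\|_*^2\le\min\{|A|,|B|\}\,p\,\|\mathcal H(x)\|_F^2.$$
If the nonzero singular values of $\mathcal H(x)$ are comparable, Markov's inequality bounds the success probability by $O(m/(c_{A,B}s))$. For such scenes, imbalance can help only while $c_{A,B}=O(\log N)$. The experiment in [1] that favors the balanced pencil has $s=3$, $\log N\approx6.1$ and an unbalanced factor of $12.25$, so it lies outside our regime.

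## 4. Concluding remarks

For generic scenes in the regime (2.2), the best asymptotic sample count on a convex aperture, among pencils with $\mu_1\to1$, is $s\log N$. Pencils that generate the aperture with bounded balance factor stay a fixed proportion above it. The reason is that their fibers are short near the edge of the aperture, so a certificate cannot give the samples there their full weight. Unbalancing flattens the multiplicities and removes this loss.

We have not estimated the grid size at which the reversal occurs. The threshold when $s$ is a fixed power of $N$, and the exact value of $\kappa$ in (3.3), remain open.

## Appendix A. Proofs

Put $n=\sqrt{|A||B|}$ and $\|h\|_{A,B}=\|\mathcal H(h)\|_*/n$. This norm is invariant under modulation of $h$. Thus, for $\sigma\in L^1(\mathbb T^d)$ and $\hat\sigma_k=\int\sigma(\omega)e^{i\omega\cdot k}\,d\omega$,
$$\|g\hat\sigma\|_{A,B}\le\|\sigma\|_1\|g\|_{A,B}.\tag{A.1}$$
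Let $\mathcal H(x)=U\Lambda V^*$ be a compact SVD, and set
$$Q=UV^*,\qquad y_k=\sum_j\frac{c_j}{|c_j|}e^{i\omega_j\cdot k},\qquad Q_0=\mathcal H(y)/n.$$
Write $E^\perp=(I-UU^*)E(I-VV^*)$ and $\mathcal P_TE=E-E^\perp$. Let $w(k)=\#\{(\alpha,\beta)\in A\times B:\alpha+\beta=k\}$, and let $\mathcal H^\dagger$ average a matrix over each of these fibers. We call $h$ and $\mathcal H(h)$ *null* if $h$ vanishes on $\Omega$.

For a convex pencil, lattice point counting gives $N\sim R^d|\Sigma|$ and
$$Nw(k)/n^2=\rho(k/R)+O(1/R).$$
If $k\in(1-t)R\Sigma$, then $RK\cap(k-RL)$ contains a ball of radius proportional to $tR$. So there are $c,C>0$ with
$$w(k)\ge ct^dN\qquad\text{for }k\in(1-t)R\Sigma\cap\mathbb Z^d,\quad C/R\le t\le1.\tag{A.2}$$
In particular, $S$ omits only $O(R^{d-1})$ lattice points of $R\Sigma$.

### A.1. Technical lemmas

The lemmas are proved in Section A.5. Lemmas A.1, A.4 and A.5 assume the setting of Theorem 3.3.

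**Lemma A.1.** *Let $f$ be bounded and Lipschitz, and let $J$ be a convex subset of a fixed bounded set. Uniformly in $J$,*
$$\Big|R^{-d}\sum_{k\in RJ}f(k/R)e^{i\omega\cdot k}\Big|\le\frac{C(\|f\|_\infty+\operatorname{Lip}f)}{R|\omega|}.\tag{A.3}$$
*Consequently $\mu_1=1+O(sR^{-\gamma})$, and*
$$R^{-d}\sum_{k\in RJ}f(k/R)|y_k|^2=s\Big(\int_Jf+o(1)\Big),$$
$$\sum_{k\in RJ}|y_k|^4=O(s^2N),\qquad\sup_\omega\Big|\sum_{k\in RJ}y_k^2e^{i\omega\cdot k}\Big|=O(N).$$
*The second-moment formula also holds for any fixed continuous $f$.*

**Lemma A.2.** *For any pencil with $\mu_1\le2$, we have $\|Q-Q_0\|_*\le9s\sqrt{\mu_1-1}$. Completion fails if some $\tilde y$ agrees with $y$ on $\Omega$ and satisfies $\|\tilde y\|_{A,B}<s(1-9\sqrt{\mu_1-1})$.*

**Lemma A.3.** *Let $S$ be arbitrary, assume (2.2), and let $m\le\tau s\log N$. Suppose that $y$ and $f\in\mathbb C^S$ are deterministic and that, for a constant $F$,*
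$$\|f\|_\infty=O(1),\qquad\sum_{k\in S}|y_k|^4=O(s^2N),\qquad\sum_{k\in S}|f_ky_k|^2\le(F^2+o(1))sN.$$
*For every fixed $\lambda>\sqrt\tau F$, whp there is $\sigma$ with $\|\sigma\|_1\le\lambda s$ and $\hat\sigma=fy$ on $\Omega$.*

**Lemma A.4.** *For $\tau>\kappa(K,L)$ there is $\theta=\theta(K,L,\tau)>0$ with the following property. Let $m\ge\tau s\log N$ and $\eta>0$. Let $\varrho$ be continuous and compactly supported in the interior of $\Sigma$, with $0\le\varrho\le\rho$. Then whp there is a matrix $W$ with $\|W\|_2\le1+\eta$, $\operatorname{Re}\langle W,Q_0\rangle\ge(1-\eta)s$, and*
$$\langle W,\mathcal H(h)\rangle=-\frac{\theta n}N\sum_k\varrho(k/R)\bar y_kh_k\qquad\text{for all null }h.$$

**Lemma A.5.** *Fix $\tau>0$ and let $m\ge\tau s\log N$. There is $C_1=C_1(K,L,\tau)$ with the following property. For any deterministic $f\in\mathbb C^S$ and fixed $\varepsilon>0$, with probability at least $1-\varepsilon-o(1)$, all null $E$ satisfy*
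$$\|E\|_F\le C_1s^d\|E^\perp\|_*,\qquad|\langle\mathcal H(f),E\rangle|\le\frac{C_1}\varepsilon\sqrt{\frac Ns}\,\|f\|_2\|E^\perp\|_*.$$

### A.2. Proof of Proposition 3.4

(i) Take $\phi=\rho$. By (3.1) and Cauchy–Schwarz, (3.2) holds with $\kappa'=\|\rho\|_\infty\le|\Sigma|/\max\{|K|,|L|\}$.

(ii) Apply (3.2) to $g=e^{\vartheta\cdot z/2}$ and integrate against $\nu$. The equality case of (3.1) gives $\langle\phi^2G\rangle\le\kappa'\langle\rho G\rangle$. Now use $1=\langle\phi\rangle^2\le\langle\phi^2G\rangle\langle1/G\rangle$.

(iii) Take $\phi=\sqrt\rho/\langle\sqrt\rho\rangle$. By (3.1), the third condition in (3.2) holds with $\kappa'=\langle\sqrt\rho\rangle^{-2}$. This is the asserted value, because
$$\rho(z)=\prod_i\frac1{1-t}\min\Big\{1,\frac{1-|z_i|}{2t}\Big\}.$$

For the second condition, let $X,Y$ be uniform on $K,L$, with any joint law. For a polynomial $g$, the finite singular value expansion of $g(u+v)$ and Cauchy–Schwarz give $|\mathbb Eg(X+Y)|\le\|g\|_{K,L}$. So it suffices to find a coupling with $\mathbb Eg(X+Y)=\langle\phi g\rangle$. Taking products reduces this to $d=1$.

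By Archimedes' theorem, if $\xi$ is uniform on the unit sphere of $\mathbb R^3$, then $\xi\cdot v$ is uniform on $[-\|v\|_2,\|v\|_2]$. For $r\in[1-2t,1]$, choose $v_1,v_2$ of lengths $t,1-t$ whose sum has length $r$. Then $X=\xi\cdot v_1$ and $Y=\xi\cdot v_2$ have their sum uniform on $[-r,r]$. The function $\phi$ is even, constant on $[0,1-2t]$ and decreasing thereafter. The required law is therefore a mixture of these uniform laws. ∎

### A.3. Proof of Theorem 3.2

Suppose first that $\bar c<\infty$, and put $q=1/(4\bar c^2)$. Fix a linear form $\ell$ that is injective on $\mathbb Z^d$. By continuity, for large $N$ there is $t>0$ such that
$$g_k=\exp\big(t(\ell(k)-\max\nolimits_S\ell)\big)\qquad\text{satisfies}\qquad\sum_{k\in S}g_k^2=qN.$$
Let $A+B=S$, and let $\alpha_*,\beta_*$ maximize $\ell$ on $A,B$. Then $g_{\alpha+\beta}=g_{\alpha+\beta_*}g_{\alpha_*+\beta}$. Thus $\mathcal H(g)$ has rank one, and each of its two factors has squared norm at most $qN$. Hence $\|g\|_{A,B}\le\bar cq$ whenever $c_{A,B}\le\bar c$.

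Write $1=f_1+f_2g$, where $f_1=1-g^2/2$ and $f_2=g/2$. Since $0\le g\le1$, their root mean squares on $S$ are at most
$$F_1=1-3q/8,\qquad F_2=\sqrt q/2.$$

We check the hypotheses of Lemma A.3. In case (b), $t=O(1/R)$, so $f_1,f_2$ are uniformly Lipschitz in $k/R$ and Lemma A.1 applies. In case (a), expand $|y_k|^2$ and $|y_k|^4$. Each off-diagonal term gives a sum $N^{-1}\sum_kb_ke^{i\omega\cdot k}$ with deterministic $|b_k|\le1$ and uniform $\omega$, and its mean square is at most $1/N$. Whp all $O(s^4)$ of these sums are at most $N^{-1/4}$, and we condition on such a scene.

Lemma A.3 now gives $\sigma_i$ with $\hat\sigma_i=f_iy$ on $\Omega$. The vector $\tilde y=\hat\sigma_1+g\hat\sigma_2$ agrees with $y$ on $\Omega$ and does not depend on the pencil. Since $\tau<1+q/4$,
$$\sqrt\tau\,(F_1+F_2\bar cq)=\sqrt\tau\,(1-q/8)<1.$$
By (A.1), we can arrange $\|\tilde y\|_{A,B}\le(1-\varepsilon)s$ for a fixed $\varepsilon>0$. Lemma A.2 gives failure when $9\sqrt\delta<\varepsilon$.

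For $\bar c=\infty$, take $g=0$ and $\tilde y=\hat\sigma_1$. That argument does not use $A+B=S$. ∎

### A.4. Proof of Theorem 3.3

*Failure below the threshold.* On polynomials, define the seminorm
$$\mathcal N(f)=\inf\Big\{\|g_0\|_{K,L}+\sqrt\tau\sum_{i\ge1}\langle|f_i|^2\rangle^{1/2}\|g_i\|_{K,L}\ :\ f=g_0+\sum_{i\ge1}f_ig_i\Big\},$$
where the sums are finite and all terms are polynomials.

Suppose that $\mathcal N(1)\ge1$. The Hahn–Banach theorem gives a linear functional dominated by $\mathcal N$ with value $1$ at $1$. Since $\mathcal N(f)\le\sqrt\tau\langle|f|^2\rangle^{1/2}$, it has the form $f\mapsto\langle\phi f\rangle$ with $\phi\in L^2(\Sigma)$. Moreover,
$$|\langle\phi g\rangle|\le\|g\|_{K,L},\qquad|\langle\phi fg\rangle|\le\sqrt\tau\langle|f|^2\rangle^{1/2}\|g\|_{K,L}.$$
Hence $\operatorname{Re}\phi$ satisfies (3.2) with $\kappa'=\tau$, contrary to $\tau<\kappa(K,L)$.

We may therefore fix a decomposition $1=g_0+\sum f_ig_i$ of cost less than $1$. Use Lemmas A.1 and A.3 to interpolate each $f_i(k/R)y_k$ on $\Omega$ by some $\hat\sigma_i$, and put
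$$\tilde y=g_0(\cdot/R)\,y+\sum_ig_i(\cdot/R)\,\hat\sigma_i.$$
Then $\tilde y=y$ on $\Omega$. For a polynomial $g$, we have $\|g(\cdot/R)\|_{A,B}\to\|g\|_{K,L}$, because the normalized Gram matrices of the monomials converge. Modulation invariance and (A.1) give $\|\tilde y\|_{A,B}\le(1-\varepsilon)s$ whp, for a fixed $\varepsilon>0$. Lemma A.2 proves (ii).

*Success above the threshold.* Fix $\varepsilon>0$ and $\kappa(K,L)<\tau_1<\tau_2<\tau$. We may assume that $\Omega$ contains independent Bernoulli sets $\Omega'$ and $\Omega''$ of expected sizes $\tau_2s\log N$ and $(\tau-\tau_2)s\log N$. Take $\theta$ from Lemma A.4 for $\tau_1$, and $C_1$ from Lemma A.5 for $\tau-\tau_2$. We will choose $r<1$ close to $1$, and then $\eta>0$ small.

Apply Lemma A.4 to $\Omega'$, with $R$ replaced by $rR$ and with $\varrho=(\rho-(1-r))_+$. This is allowed when $r^d\tau_2>\tau_1$. Primes mark the objects of this smaller pencil, and its matrices are padded with zeros.

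By Lemmas A.1 and A.2, both $\|Q-Q_0\|_*$ and $\|Q'-Q_0'\|_*$ are $O(R^{-\gamma/3})$. Thus
$$\|WV'-U'\|_F^2\le(1+\eta)^2s+s-2\operatorname{Re}\langle W,Q'\rangle=O(\eta s),$$
and likewise for $W^*U'-V'$. It follows that
$$W=Q_0'+M+Z,\qquad Z=W-\mathcal P_{T'}W,\qquad\|M\|_F^2=O(\eta s),\qquad\|Z\|_2\le1+\eta.$$
The padded matrix $Z$ satisfies $V_A^*Z=0$ and $Z\overline{V_B}=0$, so $Z=Z^\perp$.

For null $E$, the identity in Lemma A.4 rearranges to
$$(1+\theta)\langle Q_0,E\rangle=\langle\mathcal H(f),E\rangle-\langle Z,E^\perp\rangle,\qquad f=\frac{by}n-\mathcal H^\dagger M,\tag{A.4}$$
where
$$b_k=1+\theta-\frac n{w(k)}\Big(\frac{w'(k)}{n'}+\frac{\theta n'}{N'}\varrho\Big(\frac k{rR}\Big)\Big).$$
Uniformly on $S$, we have $b_k=b^{(r)}(k/R)+o(1)$, with the continuous function
$$b^{(r)}(z)=1+\theta-\frac{\rho(z/r)+\theta\varrho(z/r)}{\rho(z)}.$$
The fraction is taken to be zero outside $r\Sigma$. Since $\rho(z/r)\le r^{-d}\rho(z)$, dominated convergence gives $\langle|b^{(r)}|^2\rangle\to0$ as $r\to1$.

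The matrix $M$ meets only fibers with $k\in rR\Sigma$. So Lemma A.1 and (A.2) give
$$\frac Ns\|f\|_2^2\le C\big(\langle|b^{(r)}|^2\rangle+(1-r)^{-d}\eta\big)+o(1),$$
with $C$ depending only on $K,L$. Choose $r$, and then $\eta\le\theta/4$, so that $C_1\varepsilon^{-1}\sqrt{N/s}\,\|f\|_2\le\theta/4$ for large $R$.

The vector $f$ depends only on $\Omega'$, so Lemma A.5 applies to $\Omega''$. Its second inequality bounds $\langle\mathcal H(f),E\rangle$ in (A.4). Its first inequality gives $|\langle Q-Q_0,E\rangle|=o(1)\|E^\perp\|_*$. With probability at least $1-\varepsilon-o(1)$, all null $E$ therefore satisfy
$$|\langle Q,E\rangle|\le\Big(\frac{1+\theta/2}{1+\theta}+o(1)\Big)\|E^\perp\|_*,$$
and $E^\perp\ne0$ whenever $E\ne0$. The subgradient inequality
$$\|\mathcal H(x)+E\|_*\ge\|\mathcal H(x)\|_*+\operatorname{Re}\langle Q,E\rangle+\|E^\perp\|_*$$
now shows that $x$ is the unique minimizer. Since $\varepsilon$ was arbitrary, (i) follows. ∎

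### A.5. Proofs of the technical lemmas

#### A.5.1. Proof of Lemma A.1

Choose a coordinate in which $|\omega|$ is attained. Each of the $O(R^{d-1})$ relevant lattice lines in that direction meets $RJ$ in an interval. Summation by parts on each line gives (A.3).

By Assumption 2.1, the off-diagonal entries of the normalized Gram matrices are $O(R^{-\gamma})$. The same bound holds for each normalized off-diagonal sum arising from $|y_k|^2$ or $|y_k|^4$. Since $s^4R^{-\gamma}\to0$, only the diagonal terms matter. Continuous $f$ are handled by uniform approximation.

Finally, for given $\omega$, at most two ordered pairs $(i,j)$ have $|\omega+\omega_i+\omega_j|<R^{\gamma-1}/2$. They contribute $O(N)$ to the last sum, and the other pairs contribute $O(Ns^2R^{-\gamma})$. ∎

#### A.5.2. Proof of Lemma A.2

We use the multiplicative perturbation argument for polar factors of R.-C. Li [14]. Take polar decompositions $V_A=\sqrt{|A|}\,U_0F$ and $\overline{V_B}=\sqrt{|B|}\,V_0G$. The eigenvalues of $F$ are at least $\mu_1^{-1/2}$, and their squares sum to $s$. Hence
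$$\|F-I\|_F^2=2s-2\operatorname{tr}F\le s(\mu_1-1).$$
It follows that $F^{\pm1}-I$ and $G^{\pm1}-I$ have Frobenius norm at most $\epsilon=\sqrt{2s(\mu_1-1)}$.

Write $\operatorname{diag}(c_j)=\Phi D$, with $\Phi$ unitary and $D$ positive diagonal. Take an SVD $F\Phi DG=P_1\tilde DP_2^*$. Then $Q=U_0P_1P_2^*V_0^*$ and $Q_0=U_0F\Phi GV_0^*$. Also,
$$\tilde DP_2^*G^{-1}=P_1^*F\Phi D,\qquad\tilde DP_1^*F^{-1}\Phi=P_2^*GD.$$
Subtracting shows that $X=P_1^*\Phi-P_2^*$ satisfies
$$\tilde D(X+E_1)+(X+E_2)D=0,\qquad\|E_i\|_F\le2\epsilon.$$
Thus $|X|\le|E_1|+|E_2|$ entrywise, and $\|\Phi-P_1P_2^*\|_F\le4\epsilon$. Consequently
$$\|Q_0-Q\|_*\le\|F-I\|_F\|G\|_F+\sqrt s\,\|G-I\|_F+4\epsilon\sqrt s\le9s\sqrt{\mu_1-1}.$$

The nuclear norm is differentiable at the invertible matrix $F\Phi DG$. Hence, as $t\downarrow0$,
$$\|x+t(\tilde y-y)\|_{A,B}\le\|x\|_{A,B}-t\operatorname{Re}\langle Q,Q_0\rangle+t\|\tilde y\|_{A,B}+o(t).$$
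The vector on the left is feasible, and $\operatorname{Re}\langle Q,Q_0\rangle\ge s-\|Q-Q_0\|_*$. This proves the second claim. ∎

#### A.5.3. Proof of Lemma A.3

The lemma is a fixed-vector analogue of the $\ell_1$ quotient property of Gaussian matrices [11]. We use a classical Riesz product and a truncated second moment.

We may assume $m=\tau s\log N$. Fix $\lambda'\in(\sqrt\tau F,\lambda)$. Put $v_k=f_ky_k/(\lambda's)$ if $|y_k|\le s^{7/8}(\log N)^{1/8}$, and $v_k=0$ otherwise. By the fourth-moment bound, $\Omega$ contains an index of the second kind with probability $O(\sqrt{\log N/s})=o(1)$. Moreover, for a fixed $\varepsilon\in(0,1)$,
$$\|v\|_\infty=o(1),\qquad p\|v\|_2^2\le(1-\varepsilon)\log N.$$
It suffices to interpolate $v$ on $\Omega$ with $L^1$ norm $1+o(1)$. Define
$$X_k(\omega)=2\operatorname{Re}(v_ke^{-i\omega\cdot k}),\qquad\Pi(\omega)=\prod_{k\in\Omega}(1+X_k(\omega))>0.$$

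By Parseval's identity, each of the functions
$$p\sum_{k\in S}X_k(\omega),\qquad p\sum_{k\in S}X_k(\omega)^2-2p\|v\|_2^2,\qquad p\sum_{k\in S}X_k(\omega)X_k(\omega')$$
has mean square $O(p\log N)=N^{-1+o(1)}$. Let $\mathcal G$ be the set where the first two have modulus at most $N^{-\varepsilon/8}$. Call $(\omega,\omega')$ *bad* if the third has larger modulus. Both $\mathcal G^c$ and the set of bad pairs have measure at most $N^{-1+\varepsilon/4+o(1)}$.

Below, $c>0$ depends only on $\varepsilon$ and may decrease from line to line. For $\omega\in\mathcal G$,
$$\mathbb E\Pi(\omega)=\prod_k(1+pX_k(\omega))=1+O(N^{-c}).$$
Put $a=\varepsilon/4$. Taylor's formula for $(1+X_k)^{1+a}$ gives, on $\mathcal G$,
$$\mathbb E\Pi^{1+a}\le N^{a(1+a)(1-\varepsilon)+o(1)}\le N^{a(1-3\varepsilon/4)+o(1)}.$$
So the truncation $\tilde\Pi=\min\{\Pi,N^{1-\varepsilon/2}\}$ satisfies $\mathbb E(\Pi-\tilde\Pi)=O(N^{-c})$ on $\mathcal G$.

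For a pair in $\mathcal G^2$ that is not bad,
$$\mathbb E\tilde\Pi(\omega)\tilde\Pi(\omega')\le\exp\Big(p\sum_k\big[X_k(\omega)+X_k(\omega')+X_k(\omega)X_k(\omega')\big]\Big)\le1+O(N^{-c}).$$
For a bad pair in $\mathcal G^2$, the expectation is at most $2N^{1-\varepsilon/2}$. These pairs contribute at most $N^{-\varepsilon/4+o(1)}$ after integration.

Consequently, for deterministic $0\le\psi\le1$, the variable $\int_{\mathcal G}\tilde\Pi\psi$ has mean $\int\psi+O(N^{-c})$ and second moment at most $(\int\psi)^2+O(N^{-c})$. By linearity, every bounded deterministic complex $\psi$ satisfies
$$\mathbb E\Big|\int_{\mathcal G}\Pi\psi-\int_{\mathbb T^d}\psi\Big|\le CN^{-c}\|\psi\|_\infty.\tag{A.5}$$

Let $\Pi_k$ be the product with the factor $k$ omitted. It is independent of the event $k\in\Omega$, and has the law of $\Pi$ given $k\notin\Omega$. So it satisfies (A.5) with $C/(1-p)$ in place of $C$. Apply this to $\psi=(1+X_k)e^{i\omega\cdot k}$, whose integral is $v_k$ when $k\ne0$. For $\sigma=\Pi1_{\mathcal G}$ we obtain
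$$\mathbb E\sum_{k\in\Omega\setminus\{0\}}|\hat\sigma_k-v_k|=O(mN^{-c})=o(1).$$
Whp $0\notin\Omega$, and (A.5) gives $\|\sigma\|_1=1+o(1)$ whp. Adding $\sum_{k\in\Omega}(v_k-\hat\sigma_k)e^{-i\omega\cdot k}$ to $\sigma$ makes the interpolation exact at a cost of $o(1)$. ∎

#### A.5.4. Proof of Lemma A.4

We localize in frequency, in the spirit of [9], using a windowed Fourier transform. We may assume $m=\tau s\log N$. Choose $\phi$ satisfying (3.2) with $\kappa'<\tau$, and extend it by zero. Fix $\theta>0$ and $\kappa''$ with
$$\big(\sqrt{\kappa'}+\theta\|\rho\|_\infty^{1/2}\big)^2<\kappa''<\tau.$$
All auxiliary functions and parameters below are fixed before $R\to\infty$.

*Step 1: regularization.* For $t<1$ close to $1$, write $\|g\|_t=\|g\|_{tK,tL}=\|g(t\,\cdot)\|_{K,L}$. For small $z$ we have $t^2K+z\subset tK$, and hence $\|g(\cdot+z)\|_{t^2}\le t^{-d}\|g\|_t$.

Let $\phi_0$ be the convolution of $t^{-2d}\phi(\cdot/t^2)$ with a smooth probability density of sufficiently small support. Then $\langle\phi_0\rangle=1$. By (3.2) and Minkowski's inequality, for all small $z$,
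$$|\langle\phi_0\,g(\cdot+z)\rangle|\le t^{-d}\|g\|_t,\qquad\langle\phi_0^2|g|^2\rangle\le t^{-4d}\kappa'\|g\|_t^2.\tag{A.6}$$

Inequality (3.1) gives $\langle\rho(\cdot/t)|g|^2\rangle\le\|g\|_t^2$. As $t\to1$, the ratio $\rho(\cdot/t)/\rho$ tends to $1$ uniformly on the support of $\varrho$. So for $t$ close to $1$, the function $\varphi=\phi_0+\theta\varrho$ satisfies $\langle\varphi^2|g|^2\rangle\le\kappa_0\|g\|_t^2$ with some $\kappa_0<\kappa''$.

Fix a compact neighborhood $\Sigma_0$ of the supports of $\phi_0$ and $\varrho$ in the interior of $t\Sigma$. The same consequence of (3.1) gives
$$\langle1_{\Sigma_0}|g|^2\rangle\le C\|g\|_t^2.\tag{A.7}$$
Cover the support of $\varphi$ by disjoint half-open cubes $J\subset\Sigma_0$ of side $\delta$. Put $\varphi_J=\delta+\sup_J|\varphi|$. By (A.7) and uniform continuity, for all small $\delta$,
$$\sum_J\varphi_J^2\langle1_J|g|^2\rangle\le\kappa''\|g\|_t^2.\tag{A.8}$$

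With $\zeta_k=1_{k\in\Omega}$, define
$$\mathcal L(h)=\frac1N\sum_k\Big[\phi_0(k/R)+\Big(\frac{\zeta_k}p-1\Big)\varphi(k/R)\Big]\bar y_kh_k.$$
For null $h$, this equals $-\theta N^{-1}\sum_k\varrho(k/R)\bar y_kh_k$. By Lemma A.1, $\mathcal L(y)$ has mean $(1+o(1))s$ and variance $O(s^2/m)$. It remains to show that, whp,
$$|\mathcal L(h)|\le(1+\eta)\|h\|_{A,B}\qquad\text{for all }h.\tag{A.9}$$
The Hahn–Banach theorem then gives $W$ with $\|W\|_2\le1+\eta$ and $\mathcal L(h)=\langle W,\mathcal H(h)\rangle/n$.

*Step 2: decomposition of the nuclear norm.* Take a ball $B_0$ about $0$, of radius less than $1/4$, with $tK+2B_0\subset K$ and $tL+2B_0\subset L$. Choose smooth $\psi_1,\psi_2$ supported in $B_0$ such that $\Psi=\psi_1*\psi_2$ equals $1$ near $0$ and $\|\psi_1\|_{L^2}\|\psi_2\|_{L^2}\le1/t$. For example, let $\psi_1$ be a nearly uniform probability density on a smaller ball, and let $\psi_2$ be a tight cutoff equal to $1$ near that ball.

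Let $\omega$ range over the $O(N)$ points of the grid of spacing $2\pi/\lceil R\rceil$ in $\mathbb T^d$, and set
$$g_\omega(z)=\sum_{k\in S}h_ke^{-i\omega\cdot k}\Psi(z-k/R).$$
Orthogonality of characters gives
$$h_k=\operatorname{avg}_\omega e^{i\omega\cdot k}g_\omega(z)\qquad\text{whenever }\Psi(z-k/R)=1.\tag{A.10}$$
For $u\in tK$, $v\in tL$ and large $R$, splitting the convolution integral into lattice cells gives
$$g_\omega(u+v)=\int_{[0,1/R)^d}\sum_{\alpha\in A,\,\beta\in B}h_{\alpha+\beta}\,e^{-i\omega\cdot(\alpha+\beta)}\,\psi_1\Big(u-z-\frac\alpha R\Big)\psi_2\Big(v+z-\frac\beta R\Big)\,dz.$$
The support conditions exclude all other $\alpha,\beta$. For any vector $a$,
$$\operatorname{avg}_\omega\Big\|\sum_\alpha a_\alpha e^{-i\omega\cdot\alpha}\psi_i(\cdot-\alpha/R)\Big\|_{L^2}^2=\|a\|_2^2\|\psi_i\|_{L^2}^2.$$
Insert the SVD of $\mathcal H(h)$ and apply Cauchy–Schwarz in $\omega$ to each rank-one term. This yields
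$$\operatorname{avg}_\omega\|g_\omega\|_t\le\frac{\|\mathcal H(h)\|_*}{tR^d\sqrt{|tK||tL|}}=(t^{-d-1}+o(1))\|h\|_{A,B}.\tag{A.11}$$

Take $\delta$ small, and let $\chi$ be a smooth probability density supported very near $0$. In the deterministic part of $\mathcal L$, average (A.10) against $\chi(z-k/R)$. In the random part, average it over the cube containing $k/R$. With $q=\delta^d/|\Sigma|$, we obtain
$$\mathcal L(h)=\operatorname{avg}_\omega\Big[\langle\Theta_\omega g_\omega\rangle+\sum_JY_J(\omega)\,q^{-1/2}\varphi_J\langle1_Jg_\omega\rangle\Big],\tag{A.12}$$
where
$$\Theta_\omega(z)=\frac{|\Sigma|}N\sum_k\phi_0(k/R)\bar y_ke^{i\omega\cdot k}\chi(z-k/R),$$
$$Y_J(\omega)=\frac1{m\sqrt q\,\varphi_J}\sum_{k\in RJ}(\zeta_k-p)\varphi(k/R)\bar y_ke^{i\omega\cdot k}.$$
By (A.8), the sum over $J$ in (A.12) has modulus at most $\sqrt{\kappa''}\,\|Y(\omega)\|_2\|g_\omega\|_t$.

*Step 3: the random part.* For a fixed unit vector $a$, write $\operatorname{Re}(a^*Y(\omega))=m^{-1}\sum_k(\zeta_k-p)b_k$. For $k\in RJ$,
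$$|b_k|\le q^{-1/2}\big|\operatorname{Re}(\bar a_J\bar y_ke^{i\omega\cdot k})\big|.$$
Use $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}z^2$ and Lemma A.1. Uniformly in $\omega$,
$$\sum_kb_k^2\le(\tfrac12+o(1))sN,\qquad\sum_k|b_k|^3=O(s^{3/2}N),\qquad\max_k|b_k|=O(s).$$
For fixed $\xi>0$, the exponential Markov inequality with $\lambda=2\xi/s$ gives
$$\mathbb P\{\operatorname{Re}(a^*Y)>\xi\}\le\exp\Big(-\lambda\xi m+p\sum_k(e^{\lambda b_k}-1-\lambda b_k)\Big)\le e^{-(\xi^2-o(1))m/s}.$$
The dimension of $Y$ is fixed. Taking arbitrarily fine finite nets of its unit sphere, we get
$$\mathbb P\{\|Y(\omega)\|_2>\xi\}\le N^{-\tau\xi^2+o(1)}.\tag{A.13}$$

*Step 4: near and far frequencies.* Fix $\xi$ with $\tau^{-1/2}<\xi<(\kappa'')^{-1/2}$. Call a grid point $\omega$ *near* if $R|\omega-\omega_j|\le M_0$ for some $j$, and *far* otherwise. Here $M_0$ is a large constant. There are $O(s)=N^{o(1)}$ near points. By (A.13), whp $\|Y(\omega)\|_2\le\xi$ at all grid points and $\|Y(\omega)\|_2\le1-t$ at all near points.

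Expand $y$ in $\Theta_\omega$. By (A.3), the scatterers other than the one closest to $\omega$ contribute $O(sR^{-\gamma})$ uniformly. Also, $\Theta_\omega$ is supported in $\Sigma_0$.

At a far point, (A.3) gives $\|\Theta_\omega\|_\infty\le C/M_0+o(1)$. By (A.7), the bracket in (A.12) has modulus at most $\|g_\omega\|_t$ once $M_0$ is large.

At a near point $\omega=\omega_j+\vartheta/R$, Riemann summation gives, uniformly,
$$\Theta_\omega=\frac{\bar c_j}{|c_j|}\,(\phi_0e^{i\vartheta\cdot z})*\chi+o(1).$$
By (A.6), (A.7) and modulation invariance, the bracket has modulus at most
$$\big(t^{-d}+(1-t)\sqrt{\kappa''}+o(1)\big)\|g_\omega\|_t.$$
Together with (A.11), these bounds prove (A.9), provided $t$ was chosen close enough to $1$. ∎

#### A.5.5. Proof of Lemma A.5

We use two inequalities from [15, Theorems 4.1.1 and 7.7.1].

- For independent random signs $\epsilon_k$ and fixed $n_1\times n_2$ matrices $X_k$,
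$$\mathbb E\Big\|\sum\epsilon_kX_k\Big\|_2\le\Big(2\log(n_1+n_2)\sum\|X_k\|_2^2\Big)^{1/2}.$$
- Let $X_k$ be independent centered Hermitian matrices with $\|X_k\|_2\le b$ and $\sum\mathbb EX_k^2\preceq\mathcal V$. Put $v=\|\mathcal V\|_2$. For $t\ge\sqrt v+b/3$,
$$\mathbb P\Big\{\Big\|\sum X_k\Big\|_2\ge t\Big\}\le\frac{8\operatorname{tr}\mathcal V}v\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

*First inequality.* Let $P_k=\mathcal H(e_k)$, which is a partial permutation matrix, and let $G_k=P_k/\sqrt{w(k)}$. For $J\subset S$, let $\mathcal A_J$ be the orthogonal projection onto the span of $\{G_k:k\in J\}$. By [1, Lemma A.3],
$$\|\mathcal P_TG_k\|_F^2\le\nu:=2\mu_1c_{A,B}s/N=O(s/N).$$
Put $S_0=S\cap(1-s^{-2})R\Sigma$ and $\Omega_0=\Omega\cap S_0$. Since $|S\setminus S_0|=O(N/s^2)$, we have $\|\mathcal P_T\mathcal A_{S\setminus S_0}\mathcal P_T\|=O(1/s)$.

The operator $\mathcal P_T(p^{-1}\mathcal A_{\Omega_0}-\mathcal A_{S_0})\mathcal P_T$ is a sum of independent centered terms of norm at most $\nu/p=O(1/\log N)$. Its variance is dominated by $(\nu/p)\mathcal P_T\mathcal A_S\mathcal P_T$. Raise the top eigenvalue of this bound to $\nu/p$, so that $\operatorname{tr}\mathcal V/v\le N\nu+1=O(s)$. Since $s=N^{o(1)}$, the tail bound with $t=1/4$ shows that, whp,
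$$\|\mathcal P_T(p^{-1}\mathcal A_{\Omega_0}-\mathcal A_S)\mathcal P_T\|\le1/2.$$
Also $|\Omega|\le2m$ whp.

A null $E$ is annihilated by both $I-\mathcal A_S$ and $\mathcal A_{\Omega_0}$. Hence
$$\begin{aligned}\tfrac12\|\mathcal P_TE\|_F^2&\le\|(I-\mathcal A_S)E^\perp\|_F^2+p^{-1}\|\mathcal A_{\Omega_0}E^\perp\|_F^2\\&\le\Big(1+\frac1p\sum_{k\in\Omega_0}\frac1{w(k)}\Big)\|E^\perp\|_*^2.\end{aligned}$$
By (A.2), the factor in parentheses is $O(s^{2d})$.

*A kernel estimate.* Put $\mathcal K=\mathcal H^\dagger\mathcal P_T\mathcal H$ and $D(k)=\sum_je^{i\omega_j\cdot k}$. The normalized Gram matrices are $I+O(R^{-\gamma})$ entrywise. So, up to errors $O(R^{-\gamma/2}/N)$,
$$(UU^*)_{\alpha\alpha'}=D(\alpha-\alpha')/|A|,\qquad(VV^*)_{\beta'\beta}=D(\beta-\beta')/|B|.$$
Applying (A.3) on the convex set $K\cap(l/R-L)$ also gives
$$(UU^*P_lVV^*)_{\alpha\beta}=w(l)D(\alpha+\beta-l)/n^2+o(1/N).$$
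Every entry of $\mathcal P_TP_l$ on the fiber $k$ is therefore $O((|D(k-l)|+1)/N)$. By (A.3), $\sum_{k\in S}|D(k-l)|^2=O(sN)$. Thus
$$\max_l\|\mathcal Ke_l\|_2^2\le C_0s/N.\tag{A.14}$$

*Second inequality.* We use the golfing scheme of Gross [12] in its Hankel form [2], with unequal batches as in [13]. Let
$$p_1=\frac{\tau s\log N}{2N},\qquad p_2=\dots=p_{j_*}=\frac{4C_0s}N,\qquad j_*=1+\Big\lfloor\frac{\tau\log N}{8C_0}\Big\rfloor.$$
Since $\sum p_j\le p$, we may assume that $\Omega$ contains independent Bernoulli-$p_j$ sets $\Omega_j$. Define
$$f_0=f,\qquad\xi_j=(1-1_{\Omega_j}/p_j)f_{j-1},\qquad f_j=\mathcal K\xi_j.$$
For null $E$,
$$\langle\mathcal H(f_{j-1}),E\rangle=\langle\mathcal H(\xi_j),E\rangle=\langle\mathcal H(\xi_j),E^\perp\rangle+\langle\mathcal H(f_j),E\rangle.$$
Summing over $j$ and using the first inequality gives $|\langle\mathcal H(f),E\rangle|\le\Xi\|E^\perp\|_*$, where
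$$\Xi=\sum_{j=1}^{j_*}\|\mathcal H(\xi_j)\|_2+Cs^d\sqrt N\,\|f_{j_*}\|_2.$$

Given $f_{j-1}$, the coordinates of $\xi_j$ are independent and centered. By (A.14),
$$\mathbb E\|f_j\|_2^2\le\frac{C_0s}{Np_j}\,\mathbb E\|f_{j-1}\|_2^2,\qquad\text{so}\qquad\mathbb E\|f_j\|_2^2\le\frac{C4^{-j}}{\log N}\|f\|_2^2\quad(j\ge1).$$
Symmetrization and the random sign inequality give
$$\mathbb E\|\mathcal H(\xi_j)\|_2\le C\Big(\frac{\log N}{p_j}\,\mathbb E\|f_{j-1}\|_2^2\Big)^{1/2}\le C2^{-j}\sqrt{\frac Ns}\,\|f\|_2.$$
The last term of $\Xi$ is negligible in expectation, because $2^{-j_*}\le N^{-c}$ for a fixed $c>0$. Thus $\mathbb E\Xi\le C_1\sqrt{N/s}\,\|f\|_2$, and Markov's inequality completes the proof. ∎

## References

[1] J. Li, X. Lu and J. You, *Off-grid point-scatterer localization from sparse limited-aperture data via Hankel completion*, arXiv:2609.08665, 2026.

[2] Y. Chen and Y. Chi, *Robust spectral compressed sensing via structured matrix completion*, IEEE Trans. Inform. Theory 60 (2014).

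[3] X. Wu, J.-F. Cai, Z. Xu and Z. Yang, *Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity*, arXiv:2610.18032, 2026.

[4] E. Hariri, *Optimal matrix completion*, arXiv:2611.40571, 2026.

[5] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, *Achieving order-optimal matrix completion via nuclear norm minimization*, arXiv:2612.05894, 2026.

[6] E. J. Candès, J. Romberg and T. Tao, *Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information*, IEEE Trans. Inform. Theory 52 (2006).

[7] A. S. Bandeira, M. E. Lewis and D. G. Mixon, *Discrete uncertainty principles and sparse signal processing*, J. Fourier Anal. Appl. 24 (2018).

[8] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. 22 (2009).

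[9] A. Sen and B. Virág, *The top eigenvalue of the random Toeplitz matrix and the sine kernel*, Ann. Probab. 41 (2013).

[10] A. Onatski, *Precise asymptotics for the norm of large random rectangular Toeplitz matrices*, arXiv:2509.04349, 2025.

[11] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math. 10 (2010).

[12] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory 57 (2011).

[13] E. J. Candès and Y. Plan, *A probabilistic and RIPless theory of compressed sensing*, IEEE Trans. Inform. Theory 57 (2011).

[14] R.-C. Li, *Relative perturbation bounds for the unitary polar factor*, BIT 37 (1997).

[15] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015).
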